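# A Short Proof of Multi-Objective Sample Complexity for Tabular Planning with a Generative Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun et al. (INFOCOM 2023) support their order dispatch method with a theorem stating that one set of sampled transitions yields a near-optimal policy for every linear preference over $m$ objectives. The theorem concerns tabular planning in a finite discounted model with bounded deterministic rewards and access to a generative model. Its proof relies on a single-objective minimax bound, whose existing proofs use auxiliary absorbing models and variance estimates. In this paper, we prove the theorem directly from the Bellman equation, convexity, and Markov's inequality. Specifically, a three-line comparison lemma for exponential moments replaces the variance analysis, and the monotonicity of Bellman residuals, an idea of Zurek and Chen, reduces the decoupling step to a Chernoff bound. The proof covers every accuracy $\epsilon>0$ and every way of breaking ties. It attains the original logarithmic factor, with explicit constants that depend only on the reward bound.**

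***Index Terms*—multi-objective reinforcement learning, sample complexity, generative model**

## I. Introduction

A platform that uses for-hire vehicles for urban sensing has to weigh revenue against sensing quality, and it may choose the weights only after training. Sun et al. [1] therefore learn one value function for all weights, using the envelope Bellman operator of [2]. Their main guarantee [1, Theorem 5] concerns a finite tabular model with discount factor $\gamma$ and $m$ bounded rewards. It states that

$$O\left(\frac{m}{\epsilon^2(1-\gamma)^3}\log\frac{m|\mathcal S||\mathcal A|}{(1-\gamma)\epsilon\delta}\right)$$

independent samples per state-action pair make the learned policies $\epsilon$-optimal for all weights at once, with probability at least $1-\delta$.

The first challenge in proving this is *the cubic dependence on the horizon*. The proof in [1] imports it from [3]. The simplest analysis of that step known to us [4] still passes through two Bernstein-type inequalities, one with the true variance and one with the empirical variance. We instead keep the exponential moment that appears in a Chernoff bound. Convexity turns it into a linear Bellman inequality, so we never estimate the variance of a value function.

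The second challenge is that *the learned values depend on the samples*. Following the monotonicity idea of [4], we note that when the samples at one state-action pair vary, its possible residual vectors are totally ordered. It thus suffices to test one extreme vector, and no auxiliary model is needed.

The third challenge is that *the learned policy is discontinuous in the weights*. The proof in [1] bounds the loss of the policy learned at a grid point, and then uses that bound for the policy learned at a nearby weight, which may be a different policy. We justify this passage by applying the same comparison lemma once more.

Our contributions are listed below.

- We give a short, self-contained proof of [1, Theorem 5] in its tabular generative-model setting. It holds for all $\epsilon>0$, whereas the bound imported from [3] was established for $\epsilon\le(1-\gamma)^{-1/2}$ with rewards in $[0,1]$.
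- We obtain the tabular convergence guarantee [1, Theorem 4] along the way, for bounded rewards of either sign.

## II. Preliminaries

### A. Model Overview

We work in the tabular setting of [1, Sections IV-D and IV-E]. There are a finite state space $\mathcal S$, a finite joint action space $\mathcal A$, a transition kernel $P$ with rows $P_{sa}$, and a discount factor $\gamma\in[0,1)$. The reward $\mathbf r(s,a)\in[-R,R]^m$ is deterministic, with $R>0$. A preference is a vector $\mathbf w$ in the probability simplex $\Omega\subset\mathbb R^m$, and it defines the scalar reward $\mathbf w\mathbf r$.

We write $S=|\mathcal S|$, $A=|\mathcal A|$, and $h=1/(1-\gamma)$. For a distribution $p$ and a function $f$ on $\mathcal S$, we write $pf=\sum_t p(t)f(t)$. Products, exponentials, and inequalities of functions on $\mathcal S$ are pointwise.

### B. Planning Facts

For a scalar reward $r$ and a policy $\pi:\mathcal S\to\mathcal A$, let $r_\pi(s)=r(s,\pi(s))$, and let $P_\pi$ have rows $P_{s\pi(s)}$. The value of $\pi$ is $V^\pi=N_\pi r_\pi$, where

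$$N_\pi=(I-\gamma P_\pi)^{-1}=\sum_{k\ge0}\gamma^kP_\pi^k$$

is nonnegative and has row sums $h$.

We use only the following textbook facts [5, Chapter 6]. The Bellman operator

$$(Tq)(s,a)=r(s,a)+\gamma\sum_tP_{sa}(t)\max_{a'}q(t,a')$$

is a $\gamma$-contraction in the sup norm. Its fixed point $q^*$ is the optimal action-value function, and the optimal value is $V^*=\max_aq^*(\cdot,a)$. Every policy that is greedy for $q^*$ is optimal at all states.

## III. Formulation

Let $\mathbf Q^\pi(s,a)\in\mathbb R^m$ be the vector action-value function of $\pi$. Let $\mathbf Q^*(s,a,\mathbf w)=\mathbf Q^{\pi_{\mathbf w}}(s,a)$, where $\pi_{\mathbf w}$ is optimal for the reward $\mathbf w\mathbf r$. As in [1], errors are measured by

$$d(\mathbf Q,\mathbf Q')=\sup_{s,a,\mathbf w}\big|\mathbf w\big(\mathbf Q(s,a,\mathbf w)-\mathbf Q'(s,a,\mathbf w)\big)\big|.$$

**Definition 1** (Envelope Iteration). *Set $\mathbf Q_0=0$ and $\mathbf Q_{k+1}=\mathcal H\mathbf Q_k$, where*

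$$\mathcal H\mathbf Q(s,a,\mathbf w)=\mathbf r(s,a)+\gamma\sum_tP_{sa}(t)\,\mathbf Q(t,a_t,\mathbf w_t),$$

*and $(a_t,\mathbf w_t)$ is any maximizer of $\mathbf w\mathbf Q(t,\cdot,\cdot)$ over $\mathcal A\times\Omega$.*

The generative model reveals $\mathbf r(s,a)$ and supplies $K\ge1$ draws from each $P_{sa}$, with all draws independent. Let $\widehat P_{sa}$ be their empirical distribution. A hat marks a quantity computed with $\widehat P$ in place of $P$.

**Definition 2** (Learned Policy). *The policy $\widehat\pi_{\mathbf w}$ is any policy that is greedy for $\lim_{k\to\infty}\mathbf w\widehat{\mathbf Q}_k(\cdot,\cdot,\mathbf w)$. We write $\mathbf Q^{\widehat\pi}(s,a,\mathbf w)=\mathbf Q^{\widehat\pi_{\mathbf w}}(s,a)$ for its value in the true model.*

Section IV-B shows that the maximizers and the limit in these definitions exist. Our goal is to bound $d(\mathbf Q^{\widehat\pi},\mathbf Q^*)$.

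## IV. Solution Method

### A. Method Overview

We first show that envelope iteration runs ordinary value iteration for each preference. We then compare the true and empirical models for one scalar reward, and finally round the preferences to a grid.

The rate comes from one choice of scale. Take $R=1$, allow an error $\eta$ per step, and set $\lambda=\eta/h$. Replacing a value function $V$ by $(e^{\lambda V}-1)/\lambda$ distorts each reward by $O(\eta)$, so the total error is $O(h\eta)$. A Chernoff bound at scale $\lambda$ fails with probability $e^{-K\lambda\eta}$. With $\eta$ of order $\epsilon/h$, the exponent is of order $K\epsilon^2/h^3$.

All proofs are given in the appendix.

### B. Convergence Analysis

Call $\mathbf Q$ *consistent* if $\mathbf w\mathbf Q(s,a,\mathbf w')\le\mathbf w\mathbf Q(s,a,\mathbf w)$ for all $s,a,\mathbf w,\mathbf w'$. Let $T_{\mathbf w}$ be the Bellman operator of the reward $\mathbf w\mathbf r$.

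**Lemma 1.** *If $\mathbf Q$ is consistent, then $\mathcal H\mathbf Q$ is well defined and consistent, and*

$$\mathbf w\mathcal H\mathbf Q(\cdot,\cdot,\mathbf w)=T_{\mathbf w}\big[\mathbf w\mathbf Q(\cdot,\cdot,\mathbf w)\big]\quad\text{for all }\mathbf w\in\Omega.$$

This gives the convergence guarantee of [1, Theorem 4].

**Theorem 1.** *In the model of Section II-A, $d(\mathbf Q_k,\mathbf Q^*)\le\gamma^khR$ for all $k\ge0$.*

Applied to $\widehat P$, Theorem 1 shows that $\widehat\pi_{\mathbf w}$ is an optimal policy of the empirical model with reward $\mathbf w\mathbf r$.

### C. Exponential Comparison

The following deterministic lemma takes the place of the variance analysis.

**Lemma 2.** *Let $\pi$ be a policy, $\lambda>0$, and $V,\rho:\mathcal S\to\mathbb R$. Suppose that*

$$\sum_tP_\pi(s,t)\,e^{\lambda(\rho(s)+\gamma V(t)-V(s))}\ge1\quad\text{for all }s.\tag{1}$$

*Then $V\le N_\pi\big(e^{\lambda V}\rho\big)$.*

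### D. Sample Complexity Analysis

Fix a scalar reward $r$, and let $\widehat V$ be its optimal value in the empirical model. Define the residual vectors and the empirical gaps by

$$D_{sa}(t)=r(s,a)+\gamma\widehat V(t)-\widehat V(s),\qquad g(s,a)=-\widehat P_{sa}D_{sa}.$$

The Bellman equation gives $g\ge0$. The next lemma provides condition (1) for both $\widehat V$ and $-\widehat V$.

**Lemma 3.** *Fix $r$ and $\lambda,\eta>0$ before sampling. With probability at least $1-2SA/(e^{K\lambda\eta}-1)$, every pair $(s,a)$ satisfies*

$$P_{sa}e^{\lambda D_{sa}}\ge e^{-2\lambda(\eta+g(s,a))}\quad\text{and}\quad P_{sa}e^{-\lambda D_{sa}}\ge e^{-2\lambda\eta}.\tag{2}$$

A policy learned for a nearby preference accumulates a small total gap in the empirical model. We need to bound that total in the true model. A crude bound is enough, because it only affects the mesh of the grid. Let

$$\kappa=\sum_{s,a}\ \sum_{t:P_{sa}(t)>0}\frac{\big(\widehat P_{sa}(t)-P_{sa}(t)\big)^2}{P_{sa}(t)}.$$

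Each summand has mean $(1-P_{sa}(t))/K$, so $\mathbb E\kappa\le S^2A/K$.

**Lemma 4.** *For every policy $\pi$, every $c:\mathcal S\to[0,\infty)$, and every $b>0$ with $\widehat N_\pi c\le b$, we have $N_\pi c\le e\,b\,(1+h\kappa)$.*

Lemmas 2–4 yield the main result, which is [1, Theorem 5] with $c_1=507R^2$ and $c_2=64R$.

**Theorem 2.** *Consider the finite model of Section II-A with the sampling scheme of Section III. Let $\epsilon>0$ and $\delta\in(0,1)$. If*

$$K\ge\frac{507R^2m}{\epsilon^2(1-\gamma)^3}\log\frac{64Rm|\mathcal S||\mathcal A|}{(1-\gamma)\epsilon\delta},\tag{3}$$

*then with probability at least $1-\delta$, every choice of the learned policies satisfies $d(\mathbf Q^{\widehat\pi},\mathbf Q^*)\le\epsilon$.*

## V. Comparison of Proofs

Earlier routes to a bound of this form combine a preference grid with a single-objective theorem. Table I lists what the proofs of those theorems require.

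TABLE I: Ingredients of the available arguments, for rewards bounded by one.

| Argument | Decoupling | Error propagation | Limitation as a route to (3) |
|---|---|---|---|
| [3], used in [1] | Grid of absorbing models | Bernstein's inequality and total variance | $\epsilon\le\sqrt h$ |
| [6] | Absorbing models and a tie-breaking argument | High-order error expansion | Modified planner |
| [7] | Absorbing models | Bernstein-type inequalities at several orders | Cubed logarithm |
| [4] | Absorbing models, bracketed at two endpoints | Bernstein-type inequalities in the true and empirical variances | The grid introduces $\log K$ |
| This paper | Largest vector in a chain | Lemma 2 | None |

The limitation listed for [4] arises as follows. Its Theorem 1 covers policies whose empirical loss is at most $h/K$, so a direct application needs a grid of mesh $O(1/K)$. When $\epsilon$ is a fixed fraction of $h$, the resulting factor $\log K$ grows with $h$, while the logarithm in (3) does not.

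The simplification is already present for one objective. A greedy policy has $g_\pi=0$, so Lemmas 2 and 3 alone, through inequality (4) in the appendix, show that $K\ge144h^3\epsilon^{-2}\log(3SA/\delta)$ suffices when $|r|\le1$. This recovers the rate of [4] for policies that are exactly optimal in the empirical model.

## VI. Related Work

Several works [2, 8–10] study planning for all linear preferences. Among them, [2] introduces the operator $\mathcal H$, and [8] shows that convex hull value iteration reduces to scalar value iteration for each weight. Lemma 1 is the analogue of that observation for $\mathcal H$. [9] uses a preference grid to prove a bound of the form (3) for estimating optimal values, rather than for the loss of the learned policies. [10] reduces the factor $m$ to $\log(em)$ for a planner that first rounds the reward, at the price of further logarithms and a chaining argument. We analyze the planner of [1] and do not claim that the factor $m$ is optimal.

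For one objective, [11] obtains the cubic horizon dependence from the law of total variance, and [3] introduces the leave-one-out analysis through absorbing models. [6, 7] extend the rate to the full accuracy range. The closest work is [4], which uses monotonicity of a Bellman residual to remove the grid of absorbing models. The leave-one-out idea in Lemma 3 is thus due to [3], and the monotonicity idea is due to [4]. Our addition is to apply them to exponential moments. These are monotone in the residual vector, unlike variances, and Lemma 2 accepts them without further estimates.

Exponential transforms of Bellman equations are classical in risk-sensitive control [12], and [13] uses them for risk-sensitive regret bounds. Here the transform serves to analyze a risk-neutral planner. The change of measure in Lemma 4 is standard, and related multiplicative bounds for nonnegative functions appear in [14].

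## VII. Conclusion

We have proved the sample complexity theorem of [1] for finite discounted models with bounded deterministic rewards and a generative model, at every accuracy and with the stated logarithm. The argument rests on a Chernoff bound for a chain of vectors and on one convexity lemma, which is used three times. Like the original theorem, it concerns tabular iteration and gives no guarantee for neural network training.

## Appendix

## VIII. Proof of Lemma 1 and Theorem 1

Let $v_{\mathbf w}(t)=\max_a\mathbf w\mathbf Q(t,a,\mathbf w)$. By consistency, the maximum of $\mathbf w\mathbf Q(t,\cdot,\cdot)$ over $\mathcal A\times\Omega$ is attained and equals $v_{\mathbf w}(t)$. Hence

$$\mathbf w\mathcal H\mathbf Q(s,a,\mathbf w')\le\mathbf w\mathbf r(s,a)+\gamma P_{sa}v_{\mathbf w},$$

with equality when $\mathbf w'=\mathbf w$. This proves Lemma 1.

Since $\mathbf Q_0=0$ is consistent, induction gives $\mathbf w\mathbf Q_k(\cdot,\cdot,\mathbf w)=T_{\mathbf w}^k0$. The $\gamma$-contraction $T_{\mathbf w}$ has the fixed point $\mathbf w\mathbf Q^*(\cdot,\cdot,\mathbf w)$, whose sup norm is at most $hR$. Theorem 1 follows. □

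## IX. Proof of Lemma 2

Using $1-x\le e^{-x}$, then (1), and then convexity of the exponential, we have

$$e^{\lambda V}(1-\lambda\rho)\le e^{\lambda(V-\rho)}\le P_\pi e^{\gamma\lambda V}\le1-\gamma+\gamma P_\pi e^{\lambda V}.$$

For $U=(e^{\lambda V}-1)/\lambda$, this reads $(I-\gamma P_\pi)U\le e^{\lambda V}\rho$. Since $V\le U$ and $N_\pi$ is nonnegative, $V\le N_\pi(e^{\lambda V}\rho)$. □

## X. Proof of Lemma 3

Fix $(s,a)$ and condition on the samples at all other pairs. Let $V,V'$ be the values of $\widehat V$ under two outcomes of the remaining samples, labeled so that $V(s)\ge V'(s)$. At each $t\ne s$ they satisfy the same Bellman equation, so

$$|V(t)-V'(t)|\le\gamma\|V-V'\|_\infty .$$

Therefore $\|V-V'\|_\infty=V(s)-V'(s)$, and

$$\gamma V(t)-V(s)\le\gamma V'(t)-V'(s)\quad\text{for all }t.$$

The possible values of $D_{sa}$ thus form a finite chain in the pointwise order.

Let $X$ be either $D_{sa}$ or $-D_{sa}$. For an integer $j\ge1$, consider the event

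$$E_j:\qquad\widehat P_{sa}X\ge-j\eta\quad\text{and}\quad P_{sa}e^{\lambda X}<e^{-2\lambda j\eta}.$$

Let $X_0$ be the largest possible value of $X$ that satisfies the second condition. If there is none, $E_j$ is empty. The vector $X_0$ is fixed under our conditioning, and $X\le X_0$ on $E_j$. Markov's inequality applied to $e^{K\lambda\widehat P_{sa}X_0}$ gives

$$\Pr(E_j)\le\Pr\big(\widehat P_{sa}X_0\ge-j\eta\big)\le e^{K\lambda j\eta}\big(P_{sa}e^{\lambda X_0}\big)^K\le e^{-K\lambda j\eta}.$$

We remove the conditioning and sum over $j$, both signs, and all pairs. The probability that any of these events occurs is at most $2SA/(e^{K\lambda\eta}-1)$.

Suppose that none occurs. The first condition of $E_j$ holds for $X=D_{sa}$ with $j=\lfloor g(s,a)/\eta\rfloor+1$, and for $X=-D_{sa}$ with $j=1$. The second condition must then fail in both cases, which gives (2). □

## XI. Proof of Lemma 4

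Let $G=\widehat N_\pi c$, so that $0\le G\le b$ and $G=c+\gamma\widehat P_\pi G$. Fix $s$, and let $p$ and $\widehat p$ be row $s$ of $P_\pi$ and $\widehat P_\pi$. The function $f(t)=(G(s)-c(s)-\gamma G(t))/b$ satisfies $\widehat pf=0$. The samples lie in the support of $p$, so the Jensen and Cauchy–Schwarz inequalities give

$$1\le\big(\widehat p\,e^{f/2}\big)^2\le\Big(\sum_{t:p(t)>0}\frac{\widehat p(t)^2}{p(t)}\Big)\,pe^f\le(1+\kappa)\,pe^f\le pe^{f+\kappa}.$$

This is (1) with $\lambda=1/b$, $V=-G$, and $\rho=b\kappa-c$. Since $e^{-1}\le e^{-G/b}\le1$, Lemma 2 yields

$$-b\le-G\le hb\kappa-e^{-1}N_\pi c.$$

Rearranging proves the claim. □

## XII. Proof of Theorem 2

Dividing the rewards and $\epsilon$ by $R$, we may take $R=1$. We may also assume $\epsilon<2h$, since all scalarized values lie in $[-h,h]$. Set

$$\eta=\frac{\epsilon}{13h},\qquad\lambda=\frac\eta h,\qquad\xi=\frac{\eta\delta}{72S^2A}.$$

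*1) One Reward:* Let $|r|\le1$, and suppose that (2) holds. Since $|\lambda\widehat V|\le\eta\le1/2$, we have $|e^{\pm\lambda\widehat V}-1|\le2\eta$ and $e^{\pm\lambda\widehat V}\le2$.

For any policy $\pi$, the first part of (2) gives (1) with $V=\widehat V$ and $\rho=r_\pi+2\eta+2g_\pi$. For a true optimal policy $\pi^*$, the second part gives (1) with $V=-\widehat V$ and $\rho=-r_{\pi^*}+2\eta$. Lemma 2 therefore yields

$$\widehat V\le N_\pi(r_\pi+6\eta+4g_\pi),\qquad-\widehat V\le N_{\pi^*}(-r_{\pi^*}+6\eta).$$

Adding the two inequalities, we obtain

$$V^*-V^\pi\le12h\eta+4N_\pi g_\pi\quad\text{for every }\pi.\tag{4}$$

*2) All Preferences:* For $\mathbf w\in\Omega$, round each coordinate down to a multiple of $\xi/m$, and call the result $\overline{\mathbf w}$. There are at most $(2m/\xi)^m$ such vectors. They satisfy $|\overline{\mathbf w}\mathbf r|\le1$ and $|\mathbf w\mathbf r-\overline{\mathbf w}\mathbf r|\le\xi$. Suppose that

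$$\text{(2) holds for every reward }\overline{\mathbf w}\mathbf r,\quad\text{and}\quad h\kappa\le2S^2A/\delta.\tag{5}$$

Take any $\mathbf w$ and any learned policy $\pi=\widehat\pi_{\mathbf w}$, and let $g$ be the gap function of the reward $\overline{\mathbf w}\mathbf r$. Rounding changes the value of every policy, in either model, by at most $h\xi$. By Theorem 1, $\pi$ is empirically optimal for $\mathbf w$. With subscripts indicating the preference, it follows that

$$\widehat N_\pi g_\pi=\widehat V_{\overline{\mathbf w}}-\widehat V^\pi_{\overline{\mathbf w}}\le2h\xi.$$

We now apply (4) to $\overline{\mathbf w}\mathbf r$, and Lemma 4 with $c=g_\pi$ and $b=2h\xi$. Since $2+8e\le24$ and $1+h\kappa\le3S^2A/\delta$,

$$V^*_{\mathbf w}-V^\pi_{\mathbf w}\le2h\xi+12h\eta+8e\,h\xi(1+h\kappa)\le12h\eta+\frac{72S^2A}{\delta}h\xi=\epsilon.$$

Hence, for all $(s,a)$,

$$\mathbf w\big(\mathbf Q^*(s,a,\mathbf w)-\mathbf Q^\pi(s,a)\big)=\gamma P_{sa}\big(V^*_{\mathbf w}-V^\pi_{\mathbf w}\big)\in[0,\epsilon].$$

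Thus (5) implies $d(\mathbf Q^{\widehat\pi},\mathbf Q^*)\le\epsilon$.

*3) Failure Probability:* Let $\Lambda=64mhSA/(\epsilon\delta)$. Since $\epsilon<2h$, we have $\Lambda\ge32SA/\delta$ and $2m/\xi\le30S\Lambda\le\Lambda^2$. Condition (3) says that $K\lambda\eta\ge3m\log\Lambda$, and in particular $K\ge h$.

By Lemma 3 and a union bound, the first part of (5) fails with probability at most

$$\frac{2SA\,\Lambda^{2m}}{\Lambda^{3m}-1}\le\frac{4SA}{\Lambda}\le\frac\delta2.$$

Since $\mathbb E[h\kappa]\le S^2A$, Markov's inequality shows that the second part fails with probability at most $\delta/2$. Therefore (5) holds with probability at least $1-\delta$. □
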